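# Risk-averse dynamic programming without positive homogeneity: finite-state subanalytic models

Claude

*Autonomous unpublished manuscript*

**Abstract** Ruszczyński proved that, under continuity and compactness conditions, discounted Markov decision problems with coherent Markov risk measures have stationary optimal policies. We keep his objective and drop convexity and positive homogeneity. The dynamic programming equation then links the optimal values at two different scales of the costs. For a finite state space and subanalytic, possibly nonsmooth, data, we prove that its solution is a subanalytic function of the scale on bounded intervals. Hence the optimal value and suitably chosen optimal controls have convergent Puiseux expansions. If the control sets are also finite, one stationary policy is optimal at all small scales, and an ultimately stationary optimal policy exists at every scale. If, moreover, the data are semialgebraic with algebraic coefficients, this stationary policy can be computed exactly. Ultimate stationarity can fail for infinitely differentiable convex risk measures, and for countable state spaces.

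**Keywords** Markov risk measures · Monetary risk measures · Ultimately stationary policies · Subanalytic functions · Puiseux series

**Mathematics Subject Classification** Primary 90C40 · 49L20; Secondary 32B20 · 39A13 · 91G70

## 1 Introduction

Ruszczyński [17] evaluates a cost sequence $Z_1,Z_2,\dots$ by the nested functional

$$Z_1+\rho_1\big(\alpha Z_2+\rho_2(\alpha^2Z_3+\cdots)\big),\qquad 0<\alpha<1. \tag{1}$$

His main result [17, Thm. 4] gives a dynamic programming equation and a stationary optimal policy when the $\rho_t$ are stationary, Markov and coherent. The stationarity of the policy depends on positive homogeneity, which allows the powers of $\alpha$ to be taken out of the $\rho_t$. This axiom excludes preferences in which the attitude to a gamble depends on its size.

Later work has relaxed the assumptions in several ways. Bäuerle and Glauner [2] admit unbounded costs and also treat some nonconvex homogeneous measures. Nonhomogeneous measures appear in [1, 3, 18], but in the recursive models studied there the discount factor stands outside the risk mapping. The recursion is then stationary by construction, and the objective is in general different from (1).

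For (1) itself, the only nonhomogeneous case in which we know of a stationarity theorem is the entropic one. Jaquette [15] stated that, with finitely many states and controls, some optimal policy is stationary after finitely many stages. Bäuerle, Pitera and Stettner [4, Thms. 4.1 and 4.5] recently gave a complete proof. It rests on the analyticity of the moment generating function of the total discounted cost. A general nested risk is not determined by the distribution of the total cost. Moreover, common risk mappings are nonsmooth at the origin, which is the point to which discounting drives their arguments.

Our main result, Theorem 2, covers every finite-state model with subanalytic data and monotone, translation equivariant risk mappings. We multiply the costs by $\lambda>0$ and show that the optimal value is subanalytic in $\lambda$ on bounded intervals. For finite control sets, this yields the stationary optimal policy of [17, Thm. 4] for small $\lambda$, and an ultimately stationary one for every $\lambda$. For compact control sets it yields convergent expansions of optimal controls. No convexity, homogeneity, smoothness or law invariance is required.

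The result is an analogue of the Puiseux expansion of Bewley and Kohlberg [7], whose method was extended to o-minimal data by Bolte, Gaubert and Vigeral [8]. In those works the value solves a finite system of equations for each value of the parameter, so it inherits definability from the data. Our equation links $\lambda$ with $\alpha\lambda$, and that argument is unavailable: semialgebraic data may give a transcendental value function. Formal series solutions of such $q$-difference equations have been studied by the Newton polygon method [9]. Here we need convergence, and the equation is only Lipschitz in the unknown.

Sections 2 and 3 describe the model and derive the dynamic programming equation on Borel spaces by standard arguments. The main theorem is stated in Sect. 4 and proved in Sects. 5 and 6. Section 7 gives the algorithm for semialgebraic models. Section 8 shows what fails without our assumptions, and Sect. 9 relates the results to coherent models.

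## 2 Controlled Markov models and discounted risk

Let $\mathscr X$ and $\mathscr U$ be Borel spaces of states and controls. Let $U(x)\subset\mathscr U$ be the control sets, $Q$ the controlled kernel, and $c$ the cost function. We write $\mathscr V$ for the space of bounded Borel functions on $\mathscr X$. The symbol $|\cdot|$ denotes the supremum norm, also on $\mathbb R^n$.

We abbreviate the risk transition mapping $\sigma(v,x,Q(x,u))$ of [17] to $\sigma(v,x,u)$. The following conditions are assumed throughout.

**G1.** Each $\sigma(\cdot,x,u):\mathscr V\to\mathbb R$ is nondecreasing, vanishes at $0$, and satisfies $\sigma(v+a,x,u)=\sigma(v,x,u)+a$ for $a\in\mathbb R$.

**G2.** If $\mathscr H$ is a Borel space and $w$ is a bounded Borel function on $\mathscr H\times\mathscr X$, then $(h,x,u)\mapsto\sigma(w(h,\cdot),x,u)$ is Borel.

**G3.** The graph of $U$ is Borel, each $U(x)$ is nonempty and compact, and $c$ is bounded and Borel. The functions $c(x,\cdot)$ and $\sigma(v,x,\cdot)$ are lower semicontinuous.

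The last requirement follows from assumptions (i)–(ii) of [17, Thm. 4], by [17, Cor. 1]. Condition G1 implies

$$|\sigma(v,x,u)-\sigma(w,x,u)|\le|v-w|. \tag{2}$$

A *policy* $\Pi$ consists of Borel rules $u_t=\pi_t(h_t)\in U(x_t)$, where $h_t=(x_1,\dots,x_t)$. It is *Markov* if each $\pi_t$ depends only on $x_t$. A Markov policy is *stationary* if all its rules coincide, and *ultimately stationary* if all but finitely many do.

For a scale $\lambda>0$ and a horizon $T$, set $W^T_{T+1}=0$ and

$$W^T_t(h_t)=\lambda\alpha^{t-1}c(x_t,u_t)+\sigma\big(W^T_{t+1}(h_t,\cdot),x_t,u_t\big),\qquad t=T,\dots,1.$$

By (2), $|W_1^{T+1}-W_1^T|\le\lambda\alpha^T\sup|c|$. Thus $J_\lambda(\Pi,x)=\lim_T W^T_1(x)$ exists. It is the functional (1) for the costs $\lambda c$. We consider the problem

$$\min_\Pi J_\lambda(\Pi,x), \tag{3}$$

and call a policy *optimal* if it solves (3) for all $x$. The problem of [17] corresponds to $\lambda=1$. One may also regard $\lambda$ as a level of risk aversion, because $J_\lambda/\lambda$ is the risk of the costs $c$ under the mappings $v\mapsto\sigma(\lambda v,x,u)/\lambda$.

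*Example 1* At a cost-free state $o$ we choose one of two finitely valued lotteries $L_1,L_2$. The next state has the outcome as its cost, and the process then returns to $o$. Let $\sigma$ be given by a law invariant risk measure $\rho$. If a Markov policy chooses lottery $i_j$ at time $2j+1$, translation equivariance gives

$$J_\lambda(\Pi,o)=\sum_{j\ge0}\rho\big(\alpha^{2j+1}\lambda L_{i_j}\big). \tag{4}$$

Consider

$$\rho(Z)=\mathbb EZ+\mathbb E\,g(Z-\mathbb EZ), \tag{5}$$

where $g$ is even, convex and $C^1$, with $g(0)=0$ and $|g'|\le\frac12$. This measure is convex. It is monotone because its gradient $1+g'(Z-\mathbb EZ)-\mathbb Eg'(Z-\mathbb EZ)$ is nonnegative.

Take $g(z)=z^2/(2+2|z|)$. Let $L_1=\pm1$ with equal probabilities, and let $L_2=b>0$ be an insurance premium. If $b<\alpha\lambda/(2+2\alpha\lambda)$, it is optimal to insure at first and to stop later, so no stationary policy is optimal.

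For small $\lambda$ one never insures, and the optimal value is

$$\sum_{j\ge0}\frac{(\alpha^{2j+1}\lambda)^2}{2+2\alpha^{2j+1}\lambda}.$$

This function extends meromorphically to $\mathbb C$ with infinitely many poles. It is therefore not algebraic, although the data are semialgebraic.

## 3 Dynamic programming equations

As in the utility models of [5, 10], we carry the scale as an additional variable. Define

$$\mathfrak D_\lambda v(x)=\min_{u\in U(x)}\big\{c(x,u)+\lambda^{-1}\sigma(\alpha\lambda v,x,u)\big\}. \tag{6}$$

**Theorem 1** *Under G1–G3, the equations*

$$v_\lambda=\mathfrak D_\lambda v_{\alpha\lambda},\qquad\lambda>0, \tag{7}$$

*have a unique uniformly bounded solution $(v_\lambda)\subset\mathscr V$. The optimal value of (3) is $\lambda v_\lambda(x)$. Let $\hat U(\lambda,x)$ be the set of minimizers in (6) for $v=v_{\alpha\lambda}$. Markov policies satisfying*

$$\pi_t(x)\in\hat U(\alpha^{t-1}\lambda,x),\qquad x\in\mathscr X,\quad t\ge1, \tag{8}$$

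*exist, and each of them is optimal.*

*Proof* We use the selection theorem of [14]. Consider a Borel function on a Borel set of pairs $(x,u)$ with nonempty compact $x$-sections. If it is lower semicontinuous in $u$, its minimum over $u$ is Borel and is attained by a Borel selection.

Thus $\mathfrak D_\lambda$ maps $\mathscr V$ into $\mathscr V$, and the selections (8) exist. By (2), the right side of (7) is an $\alpha$-contraction on the Banach space of uniformly bounded families in $\mathscr V$. Its fixed point satisfies $|v_\lambda|\le M:=\sup|c|/(1-\alpha)$.

The functions $V_t=\lambda\alpha^{t-1}v_{\lambda\alpha^{t-1}}$ satisfy

$$V_t(x)=\min_{u\in U(x)}\{\lambda\alpha^{t-1}c(x,u)+\sigma(V_{t+1},x,u)\}.$$

Backward induction and G1 give $W^T_t(h_t)\ge V_t(x_t)-\lambda\alpha^TM$ for every policy. Under (8) they also give $W^T_t(h_t)\le V_t(x_t)+\lambda\alpha^TM$. Let $T\to\infty$. □

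If $\sigma$ is positively homogeneous, then $\mathfrak D_\lambda$, $v_\lambda$ and $\hat U(\lambda,\cdot)$ do not depend on $\lambda$, and we recover [17, Thm. 4]. In general, Theorem 1 says nothing about how the rules (8) vary with time.

## 4 Subanalytic models

By *subanalytic* we always mean globally subanalytic, that is, definable in the real field with restricted analytic functions. A restricted analytic function agrees on $[-1,1]^k$ with a function analytic near that cube, and vanishes outside it. Semialgebraic sets are subanalytic. We use the following facts; see [11, 13] for S1–S2 and [12, Cor. 2.15] for S3.

**S1.** Sets defined by first-order formulas from subanalytic sets are subanalytic. Subanalytic subsets of $\mathbb R$ are finite unions of points and intervals. Subanalytic multifunctions with nonempty values have subanalytic selections. Subanalytic sets admit finite $C^1$ cell decompositions, and $\dim(\operatorname{cl}N\setminus N)<\dim N$ for $N\ne\emptyset$. All of this holds for semialgebraic sets as well.

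**S2.** A function of $s>0$ is subanalytic on some interval $(0,\delta)$ if and only if it equals $s^\nu A(s^{1/m})$ for small $s$, where $\nu\in\mathbb Q$, $m\in\mathbb N$, and $A$ is a convergent power series.

**S3.** Every subanalytic function on $\mathbb R^k$ agrees at each point with one of finitely many *terms*. Terms are built from constants and coordinates by sums, products, reciprocals, roots and restricted analytic functions. The reciprocal of zero and the roots of negative numbers are set equal to zero.

We can now state the main result. Its proof is completed in Sect. 6.

**Theorem 2** *Assume G1–G3 and the following conditions:*

(a) *$\mathscr X$ has $n<\infty$ elements;*

(b) *each $U(x)$ is a subanalytic subset of a Euclidean space, and $c(x,\cdot)$ is subanalytic;*

(c) *each $\sigma(\cdot,x,\cdot)$ is subanalytic on $[-r,r]^n\times U(x)$ for every $r>0$.*

*Then, for every $\Lambda>0$:*

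(i) *The function $\lambda\mapsto v_\lambda$ is subanalytic on $(0,\Lambda]$.*

(ii) *There are subanalytic functions $\hat\pi(\cdot,x)$ on $(0,\Lambda]$ such that the policy $u_t=\hat\pi(\alpha^{t-1}\lambda,x_t)$ is optimal for every $\lambda\in(0,\Lambda]$. For some $m\in\mathbb N$ and all small $\lambda$, there are convergent expansions*

$$v_\lambda(x)=\sum_{k\ge0}a_k(x)\lambda^{k/m},\qquad \hat\pi(\lambda,x)=\sum_{k\ge0}b_k(x)\lambda^{k/m}. \tag{9}$$

(iii) *If the control sets are finite, there are $0=\lambda_0<\lambda_1<\dots<\lambda_K=\Lambda$ such that $\hat U(\lambda,\cdot)$ is constant on each interval $(\lambda_{j-1},\lambda_j)$. One stationary policy is optimal for all $\lambda\in(0,\lambda_1)$. For every $\lambda>0$, some optimal Markov policy follows it at all times $t$ with $\alpha^{t-1}\lambda<\lambda_1$.*

In particular, the optimal rules in (ii) converge geometrically as $t\to\infty$, even when minimizers are not unique.

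*Example 2* Let $\mathscr X$ be finite, and let $Q(x,\cdot)$ be continuous and subanalytic. Call $\ell:\mathbb R\to\mathbb R$ a loss function if it is continuous, nondecreasing, subanalytic on bounded intervals, and $\ell(0)=0$. The conditions on $\sigma$ hold for the optimized certainty equivalents [6],

$$\sigma(v,x,u)=\min_{\min v\le\eta\le\max v}\Big\{\eta+\sum_{x'}Q(x'\mid x,u)\,\ell(v(x')-\eta)\Big\},$$

with a convex loss function satisfying $\ell(z)\ge z$. They also hold for the shortfall risk, defined as the root $\eta$ of

$$\sum_{x'}Q(x'\mid x,u)\,\ell(v(x')-\eta)=0,$$

with a strictly increasing loss function. Here $\ell$ may be nonconvex and may have a kink at zero. These families contain the entropic measure and the Average Value at Risk. The conditions are preserved by finite convex combinations, maxima and minima.

## 5 Subanalytic functions near a generic curve

This section shows that subanalytic functions become analytic after rescaling around a curve that stays away from all sets of lower dimension.

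Asymptotic notation refers to $s\downarrow0$. A *curve* is an arbitrary function from an interval $(0,\delta)$ to a Euclidean space. For $Z\subset\mathbb R\times\mathbb R^d$ we write $Z_s=\{\zeta:(s,\zeta)\in Z\}$. The *fibre dimension* of a subanalytic $Z$ is $\max_s\dim Z_s$. The distance to the empty set is $+\infty$.

Fix $\omega\in(0,\infty]$ and $d\ge1$.

**Definition 1** A curve $\xi$ in $\mathbb R^d$ is *generic* if:

(a) for each $\gamma<\omega$ there is a subanalytic curve $h$ with $|\xi-h|=o(s^\gamma)$;

(b) for each subanalytic $Z$ of fibre dimension less than $d$, there is $\gamma<\omega$ such that $\operatorname{dist}(\xi(s),Z_s)\ge s^\gamma$ for small $s$.

Let $\xi$ be generic. A *tube* is a set

$$\{(s,\zeta):0<s<\delta,\ |\zeta-\xi(s)|<s^\gamma\},\qquad 0<\gamma<\omega.$$

A property holds *near $\xi$* if it holds on some tube. Every finite intersection of tubes contains a tube.

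**Lemma 1** *Every subanalytic set $D\subset\mathbb R\times\mathbb R^d$ either contains a tube or is disjoint from a tube.*

*Proof* The boundaries of the sets $D_s$ have dimension less than $d$. By (b), some tube misses them. Each fibre of that tube is a ball, so it lies inside or outside $D_s$. By (a), the tube contains a subanalytic curve $h$ for small $s$. By S1, the truth of $h(s)\in D_s$ is constant for small $s$. □

A *chart* is a pair $(\gamma,h)$, where $\gamma\in(0,\omega)$ is rational and $h$ is as in (a).

**Definition 2** A function $f(s,\zeta)$ is *regular* in the chart $(\gamma,h)$ if

$$f(s,h(s)+s^\gamma z)=s^\nu A(s^{1/m},z) \tag{10}$$

for $(s,z)$ near the origin with $s>0$, where $\nu\in\mathbb Q$, $m\in\mathbb N$, and $A$ is a convergent power series. It is a *unit* if, in addition, $A(0,0)\neq0$.

The set on which (10) holds contains a tube. Passing to a chart $(\gamma',h')$ with $\gamma'\ge\gamma$ amounts to substituting

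$$z=s^{-\gamma}(h'-h)+s^{\gamma'-\gamma}z'.$$

By S2, the first summand is a convergent series in a root of $s$, without constant term. Both properties therefore persist in the new chart. We call $f$ regular, or a unit, if it is so in some chart. Finitely many functions can always be treated in a common chart, with a common $m$.

If $A\not\equiv0$, we may absorb a power of $s^{1/m}$ into $s^\nu$ and assume $A(0,\cdot)\not\equiv0$. Boundedness of (10) then forces $\nu\ge0$. Hence *a bounded regular function is a convergent power series in $(s^{1/m},z)$*, after enlarging $m$.

**Lemma 2** *A regular function either vanishes near $\xi$ or is a unit.*

*Proof* We first show that a regular function $g$ is a unit if all its derivatives $\partial_jg=\partial g/\partial\zeta_j$ are units.

On a small box in the variables $(s,z)$ of a chart, $g$ is subanalytic and $\partial_1g\ne0$. Its zero set there has fibre dimension less than $d$. By (b), $g$ has no zeros near $\xi$.

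Let $\mu$ be the least of the exponents $\nu$ of the units $\partial_jg$, and suppose it is attained at $j=i$. On some tube, with exponent $\gamma$, we have

$$g\ne0,\qquad|\partial_ig|\ge s^\mu/C,\qquad|\partial_jg|\le Cs^\mu\quad\text{for all }j.$$

Choose a chart $(\gamma',h)$ with $\gamma'>\gamma$ in which $g$ is regular. For small $s$, the tube contains the segment with centre $h(s)$ and half-length $s^\gamma/2$ in the $i$th direction. Since $g$ has no zero on this segment,

$$|g(s,h(s))|\ge s^{\mu+\gamma}/(2C).$$

On the other hand, for $|z|\le1$,

$$|g(s,h(s)+s^{\gamma'}z)-g(s,h(s))|\le dCs^{\mu+\gamma'}.$$

Consequently $g(s,h(s)+s^{\gamma'}z)/g(s,h(s))\to1$. Write $g$ in this chart as $s^{\nu'}B(s^{1/m},z)$ with $B(0,\cdot)\not\equiv0$, and take a small real $z$ with $B(0,z)\ne0$. The limit gives $B(0,0)=B(0,z)\neq0$. So $g$ is a unit.

Now let $f$ satisfy (10) with $A(0,\cdot)\not\equiv0$, and let $k$ be the order of $A(0,\cdot)$ at zero. If $k=0$, we are done. Otherwise choose $w$ with $D_z^kA(0,0)[w,\dots,w]\ne0$, and a basis of $\mathbb R^d$ consisting of vectors close to $w$. In this basis, every $z$-derivative of $A$ of order $k$ is nonzero at the origin. A linear change of coordinates affects neither Definition 1 nor Definition 2.

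We may thus assume that all $\zeta$-derivatives of $f$ of order $k$ are units. Its other $\zeta$-derivatives are regular. By the first part of the proof, the derivatives of orders $k-1,k-2,\dots,0$ are successively units. □

**Lemma 3** *Every subanalytic function defined near $\xi$ either vanishes near $\xi$ or is a unit.*

*Proof* Extend the function by zero outside its subanalytic domain. By S3 and Lemma 1, it agrees near $\xi$ with a single term. By Lemma 2, it suffices to show that terms are regular. We use induction on their construction.

Constants and coordinates are regular, and regularity is preserved by sums and products. By Lemma 2, reciprocals and roots are applied either to zero or to a unit, so they also preserve regularity.

It remains to consider $\varphi(g_1,\dots,g_k)$, with $\varphi$ restricted analytic and the $g_j$ regular. By Lemma 1, near $\xi$ the vector $(g_j)$ lies always outside or always inside $[-1,1]^k$. In the first case the term vanishes. In the second case the $g_j$ are bounded, so they are convergent power series in a chart, and their values at the origin form a point of the cube. Composing them with the analytic extension of $\varphi$ gives a convergent power series. □

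## 6 Subanalyticity of the value function

We now prove the result from which Theorem 2 follows.

**Theorem 3** *Let $F:(0,\Lambda]\times\mathbb R^n\to\mathbb R^n$ be subanalytic, let $\alpha\in(0,1)$, and suppose $|F(s,w)-F(s,w')|\le\alpha|w-w'|$ for all $s,w,w'$. Then every bounded solution of*

$$y(s)=F(s,y(\alpha s)),\qquad 0<s\le\Lambda, \tag{11}$$

*is subanalytic.*

Fix such a solution, and define

$$\omega=\sup\{\gamma:\ |y-h|=O(s^\gamma)\text{ for some subanalytic curve }h\}\in[0,\infty].$$

Call a function of $s$ *negligible* if it is $O(s^\gamma)$ for every $\gamma<\omega$. The *residual* of a curve $h$ is

$$r_h(s)=F(s,h(\alpha s))-h(s).$$

Our plan is to find a set of least dimension at negligible distance from $y$. On this set Lemma 3 will make the equation analytic, and solving it will give a curve with negligible residual.

**Lemma 4** *We have $\omega>0$. A bounded subanalytic curve with negligible residual coincides with $y$ for small $s$.*

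*Proof* For bounded $h$, iterating the contraction inequality gives

$$|y(s)-h(s)|\le\sum_{k\ge0}\alpha^k|r_h(\alpha^ks)|. \tag{12}$$

We claim that if $h$ is bounded and subanalytic, and $r_h=O(s^\mu)$ for a rational $\mu\ge0$, then $\omega>\mu$. For each $w\in\mathbb R^n$, the expression

$$s^{-\mu}\big[F(s,h(\alpha s)+(\alpha s)^\mu w)-h(s)\big]$$

is bounded and subanalytic in $s$. By S2 it has a limit $\Phi(w)$. The map $\Phi$ is a contraction; let $w^*$ be its fixed point. The residual of $h+s^\mu w^*$ is $o(s^\mu)$. By S2 it is $O(s^{\mu'})$ for some $\mu'>\mu$, and (12) proves the claim.

Taking $h=0$ and $\mu=0$ gives $\omega>0$. Now suppose that $r_h$ is negligible but does not vanish identically for small $s$. By S2, $|r_h|\sim as^\mu$ with $a>0$ and rational $\mu\ge\omega$. This contradicts the claim. Thus $r_h=0$ for small $s$, and (12) gives $h=y$. □

**Lemma 5** *For a subanalytic set $Z\subset\mathbb R\times\mathbb R^n$, either $\operatorname{dist}(y(s),Z_s)$ is negligible, or there is $\gamma<\omega$ such that it is at least $s^\gamma$ for all small $s$.*

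*Proof* If the distance is not negligible, there is a rational $\gamma\in(0,\omega)$ for which it is at least $3s^\gamma$ along a sequence tending to zero. Choose a subanalytic $h$ with $|y-h|=o(s^\gamma)$. Then $\operatorname{dist}(h(s),Z_s)\ge2s^\gamma$ for arbitrarily small $s$, and hence, by S1, for all small $s$. The triangle inequality completes the proof. □

The next lemma is a weak form of Kurdyka's decomposition [16]. Call a subanalytic set $N$ a *$d$-sheet* if, after a permutation of the coordinates of $\mathbb R^n$,

$$N_s=\{(\zeta,\psi(s,\zeta)):\zeta\in O_s\},$$

where $O_s\subset\mathbb R^d$ is open, $\psi(s,\cdot)$ is $C^1$, and $|\partial\psi_i/\partial\zeta_j|\le1$ for all $i,j$.

**Lemma 6** *A subanalytic set of fibre dimension $d$ is the union of finitely many $d$-sheets and a subanalytic set of smaller fibre dimension.*

*Proof* Take a $C^1$ cell decomposition with $s$ as the first coordinate, and consider a cell with $d$-dimensional fibres. At each point, choose the first set $I$ of $d$ coordinates for which the corresponding minor of a basis of the tangent space to the fibre has maximal modulus. This choice is independent of the basis, and it partitions the cell subanalytically.

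For each part, put the coordinates $I$ immediately after $s$ and decompose into $C^1$ cells again. The resulting fibres of dimension $d$ have the same tangent spaces as the original fibres. These spaces project isomorphically onto $\mathbb R^I$, so the fibres, being cells, are graphs over open subsets of $\mathbb R^I$. Cramer's rule gives the bound on the derivatives. □

*Proof of Theorem 3* It suffices to show that $y$ is subanalytic for small $s$. Finitely many applications of (11) then extend this property to $(0,\Lambda]$.

Choose a subanalytic set $N$ of least fibre dimension $d$ such that $\operatorname{dist}(y(s),N_s)$ is negligible. The whole space has this property, so $d\le n$. By Lemmas 5 and 6, we may take $N$ to be a $d$-sheet.

If $d=0$, then $N$ is a subanalytic curve at negligible distance from $y$. It is bounded and has negligible residual, so Lemma 4 applies. Suppose $d\ge1$. Put $P(s,\zeta)=(\zeta,\psi(s,\zeta))$, and let $\xi$ consist of the first $d$ coordinates of $y$.

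*Step 1: the curve $\xi$ is generic.* By the minimality of $d$ and Lemma 5, there is $\gamma_0\in(0,\omega)$ such that

$$\operatorname{dist}\big(y(s),\operatorname{cl}N_s\setminus N_s\big)\ge s^{\gamma_0} \tag{13}$$

for small $s$. A point of $\operatorname{cl}N_s$ nearest to $y(s)$ thus belongs to $N_s$. Write it as $P(s,\xi'(s))$.

The set $O_s$ contains the open ball of radius $s^{\gamma_0}/(2d)$ about $\xi'(s)$. Otherwise, follow a segment from $\xi'(s)$ in this ball up to its first exit from $O_s$. Along the segment $P(s,\cdot)$ is $d$-Lipschitz, so it has a limit at the exit point. This limit lies in $\operatorname{cl}N_s\setminus N_s$ and is within $s^{\gamma_0}/2$ of $P(s,\xi'(s))$, contrary to (13).

Since $\xi-\xi'$ is negligible, we conclude that, for small $s$,

$$\begin{gathered}P(s,\cdot)\text{ is defined and }d\text{-Lipschitz on }\{|\zeta-\xi(s)|<s^{\gamma_0}/(4d)\},\\ P(s,\xi(s))-y(s)\text{ is negligible}.\end{gathered} \tag{14}$$

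Condition (a) of Definition 1 follows from the definition of $\omega$. For (b), let $Z\subset\mathbb R\times\mathbb R^d$ be subanalytic with fibre dimension less than $d$. The sets $P(s,Z_s\cap O_s)$ also have dimension less than $d$. Their distance from $y(s)$ is therefore at least $s^{\gamma_1}$ for some $\gamma_1<\omega$. If $\max(\gamma_0,\gamma_1)<\gamma<\omega$, then (14) shows that $Z_s$ has no point within $s^\gamma$ of $\xi(s)$ for small $s$.

*Step 2: the sheet is invariant up to a negligible error.* A subscript $1$ will denote the first $d$ coordinates of a vector. Define

$$G(s,\zeta)=F(s/\alpha,P(s,\zeta)),\qquad\Delta(s,\zeta)=G(s,\zeta)-P(s/\alpha,G_1(s,\zeta)).$$

On a tube with exponent $\gamma\in(\gamma_0,\omega)$, relations (11) and (14) give $G(s,\zeta)-y(s/\alpha)=O(s^\gamma)$. Thus $\Delta$ is defined near $\xi$. The same relations show that $\Delta(s,\xi(s))$ is negligible.

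By Lemma 3, there is a chart $(\gamma,h)$ with $\gamma>\gamma_0$ in which every component of $P$, $G$ and $\Delta$ is zero or a unit. In this chart, $\xi(s)$ corresponds to a point $z$ tending to zero. A unit is comparable to $s^\nu$ both along $\xi$ and uniformly for small $z$. Hence

$$\Delta(s,h(s)+s^\gamma z)\text{ is negligible, uniformly for small }z. \tag{15}$$

*Step 3: reduction to an analytic contraction.* Let $Y(s)=P(s,h(s))$. By (14), $|Y-y|=o(s^\gamma)$, and so $r_Y=o(s^\gamma)$. With $\tau=s^{1/m}$ and $q=\alpha^{1/m}$, define

$$\begin{aligned}E(\tau,z)&=s^{-\gamma}\big[P(s,h(s)+s^\gamma z)-Y(s)\big],\\ H(\tau,z)&=s^{-\gamma}\big[G(\alpha s,h(\alpha s)+(\alpha s)^\gamma z)-Y(s)\big].\end{aligned}$$

Their components have the form of the right side of (10). Moreover,

$$|E(\tau,z)|\le d|z|,\qquad H(\tau,0)\to0,\qquad|H(\tau,z)-H(\tau,0)|\le\alpha|E(q\tau,z)|. \tag{16}$$

They are therefore bounded. For a suitable $m$, both $E$ and $H$ are convergent power series in $(\tau,z)$ vanishing at the origin. Their definitions give the identity

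$$\Delta(\alpha s,h(\alpha s)+(\alpha s)^\gamma z)=s^\gamma\big[H(\tau,z)-E(\tau,H_1(\tau,z))\big]. \tag{17}$$

Since $\gamma<\omega$, (15) implies $H(0,z)=E(0,H_1(0,z))$. Combining this with (16), we obtain

$$|E(0,H_1(0,z))|\le\alpha|E(0,z)|$$

for small real $z$. Put $E'=D_zE(0,0)$ and $H'=D_zH_1(0,0)$. Taking first-order terms gives

$$|E'H'z|\le\alpha|E'z|,\qquad z\in\mathbb R^d.$$

The matrix $E'$ is injective because $E_1(\tau,z)=z$. Thus $z\mapsto|E'z|$ is a norm, and the spectral radius of $H'$ is at most $\alpha$.

*Step 4: solution of the reduced equation.* This is the classical fixed point construction for analytic functional equations. Choose a norm on $\mathbb C^d$ and a number $\theta$ with $\|H'\|<\theta<1$. Choose $r>0$ such that $H_1$ is holomorphic, with $\|D_zH_1\|\le\theta$, for $|\tau|\le r$ and $\|z\|\le r$. Then choose $r'\in(0,r]$ such that $\|H_1(\tau,0)\|\le(1-\theta)r$ for $|\tau|<r'$.

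Consider the holomorphic maps from the disc $|\tau|<r'$ into the closed ball of radius $r$ that vanish at zero and are real on the real axis. They form a complete metric space, on which $z(\tau)\mapsto H_1(\tau,z(q\tau))$ is a $\theta$-contraction. Its fixed point satisfies

$$z(\tau)=H_1(\tau,z(q\tau)).$$

By S2, the bounded curve $g(s)=P(s,h(s)+s^\gamma z(s^{1/m}))$ is subanalytic for small $s$. Its residual is

$$r_g(s)=s^\gamma\big[H(\tau,z(q\tau))-E(\tau,H_1(\tau,z(q\tau)))\big].$$

This is negligible by (15) and (17). Lemma 4 gives $y=g$ for small $s$. □

*Proof of Theorem 2* Let $[w]$ be the coordinatewise projection of $w$ onto $[-M,M]^n$, and set

$$F(s,w)=\mathfrak D_s[w]. \tag{18}$$

By (a)–(c) and S1, $F$ is subanalytic on $(0,\Lambda]\times\mathbb R^n$. By (2), it is an $\alpha$-contraction in $w$. The function $y(s)=v_s$ is a bounded solution of (11), so Theorem 3 proves (i).

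The graphs of the multifunctions $\hat U(\cdot,x)$ over $(0,\Lambda]$ are now subanalytic. Let $\hat\pi(\cdot,x)$ be subanalytic selections. Theorem 1 gives the optimality in (ii). Since $v_\lambda$ and $\hat\pi$ are bounded, S2 gives (9).

If the control sets are finite, $\lambda\mapsto\hat U(\lambda,\cdot)$ takes finitely many values. By S1, each is taken on a finite union of points and intervals in $(0,\Lambda]$. This gives the numbers $\lambda_j$. Choose a rule with values in the sets $\hat U(\lambda,x)$ for $0<\lambda<\lambda_1$, and use it in (8) whenever $\alpha^{t-1}\lambda<\lambda_1$. This proves (iii). □

## 7 Computing the stationary policy

Approximations of $v_\lambda$ cannot by themselves confirm a tie between controls, and Example 1 shows that quantifier elimination cannot produce $v_\lambda$. Theorem 2 nevertheless leads to a finite procedure.

**Theorem 4** *Suppose that the state and control sets are finite, $\alpha$ and the costs are algebraic numbers, and the mappings $\sigma(\cdot,x,u)$ satisfy G1 and are given by semialgebraic formulas with algebraic coefficients. There is an algorithm that computes from these data a rational $\delta>0$ and sets $U^*(x)$ such that*

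$$\hat U(\lambda,x)=U^*(x),\qquad x\in\mathscr X,\quad 0<\lambda\le\delta.$$

*Proof* The map (18) is now semialgebraic for $s>0$. Let $y(s)=v_s$. For a family $U^*$ of sets $U^*(x)\subset U(x)$, define

$$D(U^*)=\Big\{(s,w):s>0,\ \operatorname*{argmin}_{u\in U(x)}\big[c(x,u)+\tfrac\alpha s\sigma(sw,x,u)\big]=U^*(x)\text{ for all }x\Big\}.$$

Then $(s,y(s))\in D(U^*)$ means that $\hat U(s/\alpha,\cdot)=U^*$.

Call $(U^*,\delta,S)$ a *certificate* if $S$ is semialgebraic and, for $0<s\le\delta$, the set $S_s$ is nonempty and closed, with

$$S_s\subset D(U^*)_s,\qquad F(s,S_{\alpha s})\subset S_s.$$

Given a certificate, choose a point of $S_{\alpha^ks}$ and apply $F(\alpha^{k-1}s,\cdot),\dots,F(s,\cdot)$ in turn. The result lies in $S_s$ and is within $2M\alpha^k$ of $y(s)$. Hence $y(s)\in S_s$ for $s\le\delta$, and $(U^*,\delta)$ is a correct output.

We next show that a certificate exists. By Theorem 2, some $D(U^*)$ contains $(s,y(s))$ for all small $s$. Among its semialgebraic subsets with this property, choose $N$ of least fibre dimension $d$. Since $y$ is subanalytic, it avoids every semialgebraic set of smaller fibre dimension for small $s$. Put

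$$N'_s=\{w\in N_s:F(s/\alpha,w)\in N_{s/\alpha}\},\qquad B_s=\operatorname{cl}N_s\setminus N'_s.$$

For small $s$, equation (11) gives $y(s)\in N'_s$, so $y(s)\notin B_s$. Also $y(s)\notin\operatorname{cl}B_s\setminus B_s$, because this set has dimension less than $d$. The distance from $y(s)$ to $B_s$ is thus positive. By S2, it is at least $3s^k$ for some integer $k\ge1$ and all small $s$.

Truncating (9) gives a semialgebraic curve $h$ with $|h-y|=o(s^k)$. Set

$$S_s=\{w\in\operatorname{cl}N_s:|w-h(s)|\le s^k\}.$$

For small $s$, this closed set contains $y(s)$ and misses $B_s$. It therefore lies in $N'_s\subset D(U^*)_s$. If $w\in S_{\alpha s}$, then $F(s,w)\in N_s$ and

$$|F(s,w)-h(s)|\le\alpha|w-y(\alpha s)|+|y(s)-h(s)|\le\alpha^{k+1}s^k+o(s^k)\le s^k.$$

We have obtained a certificate for every sufficiently small $\delta$.

The algorithm enumerates all families $U^*$, all rational $\delta>0$, and all quantifier-free formulas $\phi(s,w,p)$ with integer coefficients and a finite vector of parameters $p$. For each triple it asks whether, for some real $p$, the set defined by $\phi$ gives a certificate. This is a first-order sentence over the reals with algebraic coefficients, so it is decidable by Tarski's theorem [19]. The algorithm stops at the first positive answer. □

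We do not claim a bound on the running time. For $\lambda\le\delta$ the algorithm gives an optimal policy. For larger $\lambda$ it gives optimal rules at all times with $\alpha^{t-1}\lambda\le\delta$, but it does not resolve possible ties at the finitely many earlier stages.

## 8 The role of the assumptions

Stationarity at every scale cannot be expected without homogeneity. For ultimate stationarity, smoothness cannot replace subanalyticity, and finiteness of the state space cannot be dropped.

**Proposition 1** *Let $\lambda=1$.*

(i) *Suppose a law invariant measure $\rho$ on finitely valued random variables satisfies G1 and is not positively homogeneous. Then, for some $\alpha$, there is a finite model with no stationary optimal policy.*

(ii) *There are a finite model and a convex measure (5), with $g\in C^\infty$, for which no ultimately stationary policy is optimal.*

(iii) *For the entropic measure, there is a model with countably many states, bounded costs and at most two controls per state, in which no ultimately stationary policy is optimal.*

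*Proof* (i) There are $\theta\in(0,1)$ and $Z$ with $\rho(\theta Z)\neq\theta\rho(Z)$. In Example 1, take $\alpha=\sqrt\theta$ and $L_1=Z/\alpha$. Let $L_2$ be a constant strictly between $\rho(\alpha L_1)/\alpha$ and $\rho(\alpha^3L_1)/\alpha^3$. The first two summands in (4) then have different unique minimizers.

(ii) In Example 1, take $\alpha=\frac12$ and $L_1=\pm1$ with equal probabilities. Let $L_2$ equal $2,-2,0$ with probabilities $\frac18,\frac18,\frac34$.

Choose an even convex $C^\infty$ function $g_0$ with $g_0(z)=z^2/16$ on $[-2,2]$ and $|g_0'|\le\frac38$. Choose $\varphi\in C^\infty$ supported in $(\frac34,\frac54)$, with $\varphi(1)=1$. Put

$$g(z)=g_0(z)+\varepsilon\sum_{j\ge0}(-1)^je^{-j^2}\varphi(4^j|z|).$$

The series converges uniformly with all its derivatives. For small $\varepsilon>0$, the function $g$ is convex and $|g'|\le\frac12$. With $\kappa_j=\alpha^{2j+1}=4^{-j}/2$, we have

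$$\rho(\kappa_jL_2)-\rho(\kappa_jL_1)=\tfrac14g(2\kappa_j)-g(\kappa_j)=\tfrac\varepsilon4(-1)^je^{-j^2}.$$

By (4), an optimal Markov policy must alternate between the lotteries forever.

(iii) Let $\rho(Z)=\log\mathbb Ee^Z$. For $j,k\ge0$, put

$$\kappa_j=\alpha^{3j+2},\qquad b_k=\frac{\log\cosh\kappa_{k+1}}{\kappa_{k+1}},\qquad\delta_{jk}=\big(\cosh\kappa_j-e^{\kappa_jb_k}\big)_+.$$

The function $\kappa^{-1}\log\cosh\kappa$ is strictly increasing for $\kappa>0$. Thus $\delta_{jk}\in[0,1)$ is positive exactly when $k\ge j$. Set $p_0=\frac12$ and $p_{k+1}=p_k\delta_{kk}/4$. Then $\sum_kp_k<1$ and $\sum_{k>j}p_k<p_j\delta_{jj}$.

At a state $o$, control $i\in\{0,1\}$ leads to a state $e_k$ with probability $p_k$, for each $k\equiv i\pmod2$. With the remaining probability it leads to $e_\infty$. All these states have zero cost. At $e_k$ one chooses between the symmetric lottery $\pm1$ and the sure cost $b_k$; at $e_\infty$ only the lottery is available. The cost is paid at the next state, and the process then returns to $o$.

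As in (4), the risk of a Markov policy started at $o$ is the sum of the risks of its cycles. The least risk of cycle $j$, given control $i$ at $o$, is

$$\log\Big(\cosh\kappa_j-\sum_{k\equiv i\ (\mathrm{mod}\ 2)}p_k\delta_{jk}\Big).$$

Its unique minimizer is $i\equiv j\pmod2$. □

## 9 Relation to coherent models

The leading term of (9) solves a problem of the type studied in [17]. Under the assumptions of Theorem 2, the limit

$$\sigma^0(v,x,u)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\sigma(\varepsilon v,x,u)$$

exists by (2) and S2. The mapping $\sigma^0$ satisfies G1 and is positively homogeneous. It is coherent whenever $\sigma$ is convex.

**Corollary 1** *Suppose that the assumptions of Theorem 2 hold and that the control sets are finite. Then $a_0$ in (9) is the optimal value of the model with risk mapping $\sigma^0$ and costs $c$. The stationary policy constructed in Theorem 2(iii) is optimal for that model as well.*

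*Proof* The maps $v\mapsto\lambda^{-1}\sigma(\alpha\lambda v,x,u)$ are uniformly Lipschitz and converge pointwise to $\alpha\sigma^0(\cdot,x,u)$. Letting $\lambda\downarrow0$ in (7) gives

$$a_0(x)=\min_{u\in U(x)}\{c(x,u)+\alpha\sigma^0(a_0,x,u)\}.$$

A control that is a minimizer in (7) for all small $\lambda$ is a minimizer here. Theorem 1, applied to $\sigma^0$, completes the proof. □

For convex risk mappings, the stationary part of the optimal policy is therefore one of the solutions of a coherent model. When that model has several optimal stationary policies, Theorem 2 shows that the choice among them eventually stops changing.
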